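\documentclass[onecolumn,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{mydef}{Definition}
\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Nopt}{\mathsf{N}^{\star}}
\newcommand{\Nmc}{\mathsf{N}^{\mathrm{mc}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Random versus Optimal Inactivation for LT Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, how far random inactivation can be from the best inactivation strategy for an LT code with $k$ input symbols. First, we prove a bound for every degree distribution and any number of output symbols polynomial in $k$: with high probability, if $n$ inactivations suffice, then random inactivation uses $O(k^{1/3}(n\ln k)^{2/3})$. Then, for every fixed relative overhead in $(0,1]$, all large $k$ and every $1\le n\le k$, we construct a degree distribution for which $O(n)$ inactivations suffice on average, while random inactivation needs at least $k^{1/3}n^{2/3}/40$ on average. At such an overhead, the worst-case ratio of the two expectations is therefore $k^{1/3+o(1)}$. Maximum component inactivation already achieves a gain of $k^{1/3-o(1)}$ on this construction.
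\end{abstract}

\section{Introduction}\label{sec:intro}

Fountain codes let a transmitter produce as many encoded symbols as its receivers turn out to need. The standard constructions, Luby transform (LT) codes \cite{luby} and Raptor codes \cite{raptor}, leave the receiver with a sparse linear system in $k$ unknowns. In practice this system is solved by \emph{inactivation decoding} \cite{patent,monograph}. The decoder peels off one input symbol at a time, and whenever peeling stalls it declares a symbol inactive and continues. The inactive symbols are found at the end by dense Gaussian elimination, so their number is a main factor in the decoding cost.

L\'azaro, Liva and Bauch \cite{llb15} computed the mean and the distribution of this number by extending the recursion of \cite{karp}; see also \cite{llb17,bats}. They assume that each inactive symbol is drawn uniformly at random, and they point out that better strategies exist. Strategies have been compared by simulation in \cite{paolini,llb14,thesis}. The best one tested in \cite{thesis} is maximum component inactivation, the rule described in the Raptor standard \cite{rfc}. We know of no earlier nontrivial bound, valid for all degree distributions, on how much an arbitrary strategy can save. We also know of no proof that the saving can be a power of $k$.

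This paper supplies both. Let $\N$ be the number of inactivations under the random rule. Let $\Nopt$ be the minimum over all strategies, including those that see the whole graph and have unlimited running time. For every degree distribution and every number $m$ of output symbols we prove that
\begin{equation}\label{eq:main}
\E[\Nopt]\;\ge\; c\,\frac{\E[\N]^{3/2}}{\sqrt{k}\,\ln(ekm)},
\end{equation}
where $c>0$ is an absolute constant. A corresponding bound holds for individual graphs with high probability. Thus both the mean and the distribution computed in \cite{llb15} give lower bounds for every strategy. We then construct codes, at any fixed relative overhead $\epsilon\in(0,1]$, for which \eqref{eq:main} is tight up to the logarithm and a constant depending on $\epsilon$. For $m=\lceil(1+\epsilon)k\rceil$ and $k\ge100$, the worst case over all degree distributions $\Omega$ satisfies
\begin{equation}\label{eq:ratio}
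c_\epsilon\, k^{1/3}\;\le\;\sup_{\Omega}\frac{\E[\N]}{\E[\Nopt]}\;\le\; C\,k^{1/3}(\ln k)^{2/3}.
\end{equation}

The closest earlier results come from probability theory. We use the Poisson hypergraph model of Darling and Norris \cite{darling}, which was connected to LT codes in \cite{maneva}. Goldschmidt \cite{goldschmidt} studied this model when the degree-two symbols form a critical random graph. With an excess of degree-three symbols, she showed that it takes order $k^{1/3}$ random inactivations to start a cascade of linear size. She also suggested that a symbol starting such a cascade may exist although a random choice misses it. Our construction develops her example. For bootstrap percolation on random graphs, optimal seed sets beat random ones by a logarithmic factor over a wide range of densities \cite{feige,angel}. As in \cite{angel}, we use binomial chains \cite{scalia} and a union bound over seed sets. The new ingredient is to run two decoders on one graph and to bound the \emph{joint} probability that a given seed set succeeds and a random one fails.

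Section~\ref{sec:model} fixes the model. The bound for arbitrary strategies is derived in Section~\ref{sec:bound}, and the matching codes are built in Section~\ref{sec:codes}. Section~\ref{sec:concl} lists what remains open.

\section{Inactivation Strategies for LT Codes}\label{sec:model}

Let $V$ be the set of $k$ input symbols. We identify an output symbol with its set of neighbors in $V$. The receiver holds $m\ge1$ independent output symbols. Each has degree $d\in\{1,\dots,k\}$ with probability $\Omega_d$ and, given $d$, is a uniform $d$-subset of $V$.

We use the terminology of \cite{llb15}. Initially all input symbols are \emph{active}. The \emph{reduced degree} of an output symbol is its number of active neighbors. Output symbols of reduced degree one form the \emph{ripple}, and those of larger reduced degree form the \emph{cloud}. Triangularization removes one active symbol per step. If the ripple is nonempty, the active neighbor of a ripple symbol is resolved. Otherwise the decoder has \emph{stalled}, and the strategy picks a symbol to inactivate.

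\begin{mydef}[Closure]
A set $B\subseteq V$ is closed if no output symbol has exactly one neighbor outside $B$. The smallest closed set containing $D$ is denoted by $\cl(D)$.
\end{mydef}

At a stall, the removed symbols form the closure of the inactive ones, whatever the order in which the ripple was processed. Hence the least possible number of inactivations is
\[
\Nopt=\min\{|I|:\ \cl(I)=V\}.
\]
We compare it with two strategies.
\begin{itemize}
\item \emph{Random inactivation} picks a uniform active symbol. It uses $\N$ inactivations.
\item \emph{Maximum component inactivation} regards the output symbols of reduced degree two as the edges of a graph on the active symbols, and picks a symbol in a largest component. It uses $\Nmc$ inactivations.
\end{itemize}

\begin{example}
Take $k=m=4$ and the output symbols $\{v_1,v_2\}$, $\{v_1,v_2,v_3\}$, $\{v_1,v_2,v_4\}$, $\{v_2,v_3,v_4\}$. Inactivating $v_1$ or $v_2$ resolves everything else. After inactivating $v_3$ or $v_4$, exactly one more inactivation is needed. So $\Nopt=\Nmc=1$, while $\N$ has mean $3/2$.
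\end{example}

It will be convenient to build a closure one symbol at a time.

\begin{mydef}[Peeling sequence]
The peeling sequence from $D\subseteq V$ starts with $B_0=\emptyset$. The set $\bar B_j$ of covered symbols consists of $D$, of $B_j$, and of every $v$ that is the only neighbor outside $B_j$ of some output symbol. We obtain $B_{j+1}$ by adding to $B_j$ the element of $\bar B_j\setminus B_j$ of lowest index. The sequence ends when $\bar B_j=B_j$.
\end{mydef}

Thus $|B_j|=j$, the sets $\bar B_j$ increase, and the last set of the sequence is $\cl(D)$.

In the \emph{Poisson model} the number of output symbols is Poisson with mean $m$. The multiplicities of the subsets of $V$ are then independent Poisson variables, with mean $\lambda_d=m\Omega_d/\binom kd$ for a set of size $d$. Exactly $m$ symbols are drawn with probability at least $1/(e\sqrt m)$, so every event $\mathcal E$ satisfies
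\begin{equation}\label{eq:depoisson}
\Pr\{\mathcal E\}\le e\sqrt m\;{\Pr}_{\rm Poisson}\{\mathcal E\}.
\end{equation}
If $|B|=j<k$ and $v\notin B$, the sets $F\cup\{v\}$ with $F\subseteq B$ have total mean
\[
\Lambda(j)=\sum_{d\ge1}\lambda_d\binom{j}{d-1}.
\]
The function $\Lambda$ is nondecreasing and convex. This is the only property of the degree distribution used in the next section.

\section{A Lower Bound for Arbitrary Strategies}\label{sec:bound}

Give the input symbols independent exponential labels of mean one, independent of the graph. Inactivating the active symbol of smallest label at each stall is a realization of random inactivation. Let $J_p$ be the set of symbols with label at most $p$, and put
\[
U_p=k-|\cl(J_p)|.
\]
We shall bound $U_p$ in terms of $\Nopt$, and then $\N$ in terms of the $U_p$. We begin with a concentration estimate.

\begin{mydef}[Death process]
A sequence $(Y_j)$ adapted to a filtration is a death process with clock $0=L_0\le L_1\le\cdots$ if $L_{j+1}$ is known at step $j$ and, given all that is known at step $j$, the variable $Y_{j+1}$ is binomial with parameters $Y_j$ and $e^{-(L_{j+1}-L_j)}$.
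\end{mydef}

\begin{prop}\label{prop:death}
Let $Y_0=y$ and $0<\eta\le\tau$. Except with probability at most $2\exp\big(-y\eta^2/(3\tau e^{2\tau})\big)$, all steps $j$ satisfy
\begin{align}
Y_j&\le(1+\eta)\,y\,e^{-\min(L_j,\tau)},\label{eq:up}\\
Y_j&\ge(1-\eta)\,y\,e^{-L_j}\qquad\text{if }L_j\le\tau.\label{eq:down}
\end{align}
\end{prop}

\begin{proof}
If a step would carry the clock past $\tau$, split it into two steps at $\tau$ and stop after the first. As $Y_j$ is nonincreasing, it is enough to treat the stopped process. For real $\mu$, the sequence
\[
M_j=\big(1+(e^\mu-1)e^{L_j-\tau}\big)^{Y_j}
\]
is a martingale, and Jensen's inequality gives $M_j\ge\exp(\mu Y_je^{L_j-\tau})$. Its initial value is the moment generating function of a binomial variable with parameters $y$ and $e^{-\tau}$. By Doob's inequality, the Chernoff bounds for this variable apply to the largest deviation of $Y_je^{L_j-\tau}$ from $ye^{-\tau}$. The variance of the binomial variable and the deviation $\eta ye^{-\tau}$ are both at most $\tau y$. Bernstein's form of the bound therefore gives $2\exp\big(-3y\eta^2e^{-2\tau}/(8\tau)\big)$.
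\end{proof}

For one peeling sequence in the Poisson model, the number of uncovered symbols is a death process \cite[Lemma~6.1]{goldschmidt}. We need a version for two sequences on the same graph.

\begin{prop}\label{prop:two}
In the Poisson model, let $(A_i)$ and $(B_j)$ be the peeling sequences from fixed sets $D$ and $D'$, possibly equal. Fix $i$. Condition on the first sequence lasting at least $i$ steps, on $A_i$, and on the multiplicities of all sets with at most one element outside $A_i$. Then
\[
Y_j=|V\setminus(\bar A_i\cup\bar B_j)|
\]
is a death process with $Y_0=|V\setminus(\bar A_i\cup D')|$ and clock $L_j=\Lambda(j)-\Lambda(|B_j\cap A_i|)$.
\end{prop}

\begin{proof}
At step $j$ of the second sequence, reveal the sets with at most one element outside $B_j$. They determine $\bar B_j$, $B_{j+1}$ and $L_{j+1}$. In both sequences, the choice of sets to reveal depends only on what has already been revealed. The remaining multiplicities are therefore independent and keep their original laws. The value of $Y_0$ follows because $\bar A_i$ contains the neighbors of all degree-one output symbols.

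Let $v\notin\bar A_i\cup\bar B_j$. Then $v\notin B_{j+1}$, and no set $F\cup\{v\}$ with $F\subseteq A_i$ or $F\subseteq B_j$ is present. So $v\in\bar B_{j+1}$ exactly when some set $F\cup\{v\}$ with
\[
F\subseteq B_{j+1},\qquad F\not\subseteq B_j,\qquad F\not\subseteq A_i
\]
is present. These sets have at least two elements outside $A_i$ and two outside $B_j$, so none has been revealed. Their total mean is $L_{j+1}-L_j$, and different symbols $v$ give disjoint families.
\end{proof}

We come to the main estimate. Suppose that peeling from $I$ succeeds while peeling from $J_p$ ends early. We stop the former just short of the size reached by the latter, and count the symbols covered by neither. We do this twice, revealing the two sequences in either order. The two counts will disagree by a factor close to $e^p$.

\begin{prop}\label{prop:key}
Let $0<p\le1/9$ and $1\le u\le k$, and let $I$ be a fixed set with $1\le|I|\le pu/20$. In the Poisson model,
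\[
\Pr\{\cl(I)=V,\ U_p=u\}\le10\exp(-c_0\,u\,p^{3/2}),\qquad c_0=1/20000.
\]
\end{prop}

\begin{proof}
Put
\begin{gather*}
t=k-u,\qquad b=\lfloor u\sqrt p\rfloor,\qquad s=\max(t-b,0),\qquad \Delta=\Lambda(t)-\Lambda(s),\\
w=b/u,\qquad\eta=w^2/10,\qquad\tau=3w.
\end{gather*}
The hypotheses give $u\sqrt p\ge60$, so $0.9\sqrt p\le w\le\sqrt p$. Hence $|I|\le\eta u$ and $p\le\tau\le1$.

Let $(S_j)$ and $(T_j)$ be the peeling sequences from $I$ and from $J_p$. For given $J_p$, Proposition~\ref{prop:two} provides four death processes, which we name by the order of revealing:
\[
T_s\text{ then }(T_j),\qquad T_t\text{ then }(S_j),\qquad S_s\text{ then }(S_j),\qquad S_s\text{ then }(T_j).
\]
For a given graph, deleting $J_p$ from $V\setminus\bar S_s$ is a fifth death process, with a single step of length $p$. Call a process \emph{irregular} if it is defined, starts from at least $u/2$, and violates \eqref{eq:up} or \eqref{eq:down}. By Proposition~\ref{prop:death}, the probability that one of the five is irregular is at most
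\[
10\exp\big(-uw^3/(1800e^2)\big)\le10\exp(-c_0up^{3/2}).
\]
Assume that none is irregular, that $\cl(I)=V$ and that $U_p=u$. Then all five are defined and $T_t=\bar T_t=\cl(J_p)$. We derive a contradiction in four steps.

\emph{Step 1: $T_s$ then $(T_j)$.} This process starts from a value between $u$ and $k-s\le(1+w)u$. At step $t$ its value is $u$ and its clock is $\Delta$. By \eqref{eq:up}, $e^{\min(\Delta,\tau)}\le(1+\eta)(1+w)$. Since $w+\eta<\tau/2$, we obtain
\begin{equation}\label{eq:delta}
e^\Delta\le(1+\eta)(1+w),\qquad 2\Delta\le\tau.
\end{equation}
As $3\eta<w^2$, it follows that
\begin{equation}\label{eq:margin}
(1-\eta)^2ue^{-\Delta}\ge\frac{1-3\eta}{1+w}\,u>(1-w)u=u-b.
\end{equation}

\emph{Step 2: $T_t$ then $(S_j)$.} This process starts from at least $u-|I|\ge(1-\eta)u$. With $a_j=|S_j\setminus T_t|$, its clock is $\Lambda(j)-\Lambda(j-a_j)$ and its value is at most $u-a_j$.

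If $j\le s$ and $a_j\le b$, the clock is at most $\Delta$. This is clear when $s=0$. When $s>0$ we have $s=t-b$, and convexity gives
\[
\Lambda(j)-\Lambda(j-a_j)\le\Lambda(t)-\Lambda(t-a_j)\le\Delta.
\]
For such $j$, \eqref{eq:down} and \eqref{eq:margin} show that the value exceeds $u-b$, so $a_j<b$. Since $a_0=0$ and $a_j$ grows by at most one per step, $a_j<b$ for all $j\le s$. Now put
\[
z=|V\setminus(T_t\cup\bar S_s)|,\qquad\Delta'=\Lambda(s)-\Lambda(|S_s\cap T_t|).
\]
Taking $j=s$ gives $\Delta'\le\Delta$ and
\begin{equation}\label{eq:zlow}
z\ge(1-\eta)^2\,u\,e^{-\Delta'}>u/2.
\end{equation}
The three remaining processes start from at least $z$, so \eqref{eq:up} and \eqref{eq:down} hold for them.

\emph{Step 3: $S_s$ then $(S_j)$.} Let $y=|V\setminus\bar S_s|$ be the initial value. At step $t$ the value is at most $k-t=u$ and the clock is $\Delta$. By \eqref{eq:down},
\begin{equation}\label{eq:y}
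(1-\eta)\,y\,e^{-\Delta}\le u.
\end{equation}

\emph{Step 4: $S_s$ then $(T_j)$.} By \eqref{eq:up} for the fifth process, the initial value is at most $(1+\eta)ye^{-p}$. At step $t$ the value is $z$ and the clock is $\Delta+\Delta'\le\tau$. Using \eqref{eq:up} and then \eqref{eq:y},
\[
z\le(1+\eta)^2\,y\,e^{-p-\Delta-\Delta'}\le\frac{(1+\eta)^2}{1-\eta}\,u\,e^{-p-\Delta'}.
\]
Comparison with \eqref{eq:zlow} yields $e^p\le(1+\eta)^2(1-\eta)^{-3}\le e^{6\eta}$. This is impossible, because $6\eta\le0.6p$.
\end{proof}

We now return to a fixed number $m$ of output symbols.

\begin{theorem}\label{thm:bound}
There is an absolute constant $C$ with the following property. For all $k,m\ge1$, every degree distribution and every integer $1\le n\le k$, with $\ell=n\ln(ek/n)+\ln m$,
\[
\Pr\big\{\Nopt\le n,\ \N>Ck^{1/3}\ell^{2/3}\big\}\le e^{-3\ell}\le k^{-3}.
\]
\end{theorem}

\begin{proof}
We have $\ell\ge n$ and $\ell\ge\ln(ekm)$. Since $\N\le k$, we may assume $\ell<k/27$. Let $p_i=4^{-i}/9$, and let $h\ge1$ be the first index with $p_h^{3/2}\le\ell/k$. Then $p_h^{-1/2}\le2(k/\ell)^{1/3}$ and $h+1\le k$. Let $K\ge20$ be a large constant.

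If $\Nopt\le n$, some set $I$ of size $n$ has $\cl(I)=V$. Proposition~\ref{prop:key} applies to every set of size $n$, every $p_i$ and every $u>K\ell p_i^{-3/2}$. A union bound and \eqref{eq:depoisson} give
\begin{equation}\label{eq:union}
\Pr\big\{\Nopt\le n,\ U_{p_i}>K\ell p_i^{-3/2}\text{ for some }0\le i\le h\big\}
\le e\sqrt m\binom kn k^2\cdot10e^{-c_0K\ell}\le10e^{(4-c_0K)\ell}.
\end{equation}

When a symbol is inactivated, the removed set is closed and contains all symbols of smaller label. Hence an inactive symbol with label above $p$ lies outside $\cl(J_p)$, and
\[
\N\le|J_{p_h}|+\sum_{i=1}^hX_i+U_{p_0},\qquad X_i=|J_{p_{i-1}}\setminus\cl(J_{p_i})|.
\]
Given the graph and $J_{p_i}$, the variable $X_i$ is binomial with parameters $U_{p_i}$ and $1-e^{-3p_i}$. If $U_{p_i}\le K\ell p_i^{-3/2}$, its mean is at most $\mu_i=3K\ell p_i^{-1/2}$. It then exceeds $2\mu_i$ with probability at most $e^{-\mu_i/3}\le e^{-K\ell}$. Likewise $|J_{p_h}|$ has mean at most $kp_h\le\mu_h$, and it exceeds $2\mu_h$ with probability at most $e^{-K\ell}$.

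Outside these events and the event in \eqref{eq:union}, the condition $\Nopt\le n$ implies
\[
\N\le2\mu_h+2\sum_{i=1}^h\mu_i+27K\ell\le9\mu_h\le54K\,k^{1/3}\ell^{2/3}.
\]
The excluded probability is at most $10e^{(4-c_0K)\ell}+ke^{-K\ell}$, which is below $e^{-3\ell}$ for large $K$.
\end{proof}

Let $F_{\N}$ be the cumulative distribution computed in \cite{llb15}. By Theorem~\ref{thm:bound}, a decoder that can afford only $n$ inactivations fails with probability at least
\[
1-F_{\N}\big(Ck^{1/3}\ell^{2/3}\big)-k^{-3},
\]
whichever strategy it follows. For the expectations we obtain the next bound, which contains \eqref{eq:main} and the upper bound in \eqref{eq:ratio}.

\begin{cor}\label{cor:mean}
There is an absolute constant $C$ such that, for all $k,m\ge1$ and every degree distribution,
\[
\E[\N]\le C\,k^{1/3}\big(\ln(ekm)\big)^{2/3}\min\big\{\E[\Nopt],\ \E[\Nopt]^{2/3}\big\}.
\]
\end{cor}

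\begin{proof}
If $\Nopt=0$ then $\N=0$. Apply Theorem~\ref{thm:bound} for $n=1,\dots,k$, and use $\ell\le n\ln(ekm)$ and $\N\le k$. This gives
\begin{equation}\label{eq:additive}
\E[\N]\le Ck^{1/3}\big(\ln(ekm)\big)^{2/3}\,\E\big[(\Nopt)^{2/3}\big]+1.
\end{equation}
To remove the last term, condition on $B=\cl(\emptyset)\ne V$ and on the output symbols contained in $B$. The other output symbols are independent, each conditioned to have at least two neighbors outside $B$. Their restrictions to $V\setminus B$ form an LT graph with at most $k$ input and $m$ output symbols, and with the same $\N$ and $\Nopt$. If it has no output symbols, then $\N=\Nopt\le k^{1/3}(\Nopt)^{2/3}$. Otherwise \eqref{eq:additive} applies to it, and the last term is absorbed because $\Nopt\ge1$.

Averaging gives \eqref{eq:additive} without the last term and with a larger $C$. Finally, $\E[(\Nopt)^{2/3}]$ is at most $\E[\Nopt]$ by integrality, and at most $\E[\Nopt]^{2/3}$ by concavity.
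\end{proof}

\section{Degree Distributions That Nearly Attain the Bound}\label{sec:codes}

Fix $\epsilon\in(0,1]$. In this section $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line. Let $k\ge100$, $m=\lceil(1+\epsilon)k\rceil$, $1\le n\le k$ and $\gamma=(n/k)^{1/3}$. We modify the ideal soliton distribution of \cite{luby} as follows:
\begin{equation}\label{eq:omega}
\Omega_1=0,\qquad\Omega_2=\frac{(1-\gamma)(k-1)}{2m},\qquad\Omega_d=\frac{\theta k}{m\,d(d-1)}\quad(3\le d\le k).
\end{equation}
Here $\theta$ is determined by normalization, which gives $1+2\epsilon\le\theta\le5$. The average degree is at most $1+5\ln k$. The degree-two symbols form a subcritical random graph $H$ on $V$, while the higher degrees are in excess. Peeling is therefore hard to start but easy to sustain.

We write $\varphi(x)=-\ln(1-x)-x$. Note that $\varphi(x)\ge x^2/2$ on $[0,1)$ and $\varphi(x)\le x^2$ on $[0,1/2]$.

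\begin{prop}\label{prop:random}
For the distribution \eqref{eq:omega}, $\E[\N]\ge k^{1/3}n^{2/3}/40$.
\end{prop}

\begin{proof}
Let $t=\lfloor\gamma k/10\rfloor$ and $x=t/k$, so that $\gamma/20\le x\le\gamma/10$. Run the decoder with labels, always resolving the available symbol of lowest index. An output symbol has no effect while it is in the cloud. It has therefore left the cloud after $t$ steps exactly when at most one of its neighbors lies outside the first $t$ symbols removed in the run without it. For a symbol of degree $d$, this has probability at most $dx^{d-1}$. The expected number of output symbols that have left the cloud is thus at most
\[
m\sum_d\Omega_d\,d\,x^{d-1}\le(1-\gamma)t+5k\varphi(x).
\]
Each resolved input symbol uses a different one of them. Hence $\E[\N]\ge kx(\gamma-5x)\ge k\gamma^2/40$.
\end{proof}

We next show that a few large components of $H$ are enough to start the decoder. Put $\kappa=e^{-4/\epsilon}$. Let $Z$ be the largest integer $u\le\kappa k$ for which a closed set of size $k-u$ exists. If a stall occurs with at least $(1-\kappa)k$ symbols removed, at most $Z$ symbols are still active.

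\begin{prop}\label{prop:ignite}
Assume $\gamma\le\epsilon/32$, and let $\alpha\ge32\gamma/\epsilon$. Draw from \eqref{eq:omega} a Poisson number of output symbols with mean $\rho m$, where $1-\gamma\le\rho\le1$.
\begin{enumerate}
\item[(a)] $\E[Z]\le1$.
\item[(b)] Every fixed set $I$ satisfies $\Pr\{\alpha k\le|\cl(I)|<(1-\kappa)k\}\le Ce^{-c\alpha^3k}$.
\item[(c)] If $\alpha\le1/3$, then with probability at least $1-Ce^{-c\alpha^3k}$ there are at most $C\alpha^3k$ components of $H$, each of size at least $c\alpha^{-2}$, whose union has a closure of size at least $(1-\kappa)k$.
\end{enumerate}
\end{prop}

\begin{proof}
Here $(1-2\gamma)/k\le\lambda_2\le1/k$ and $\rho\theta\ge1+\epsilon$. Let $\Psi(t)=\Lambda(t)-\lambda_2t$ be the contribution of the degrees $d\ge3$. For $0\le t<k$,
\begin{equation}\label{eq:psi}
\Psi(t)=\rho\theta\sum_{d\ge3}\frac{\binom t{d-1}}{(d-1)\binom{k-1}{d-1}}
=\rho\theta\Big(\sum_{i=1}^t\frac1{k-i}-\frac t{k-1}\Big)\ge(1+\epsilon)\Big(\varphi\big(\tfrac tk\big)-\frac1k\Big).
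\end{equation}
The second equality follows by taking differences in $t$ and using $\sum_{i=0}^{t}\binom ti/\binom{k-2}i=(k-1)/(k-1-t)$ for $t\le k-2$.

(a) A given set of size $k-u$, with $u\ge1$, is closed with probability $e^{-u\Lambda(k-u)}$. By \eqref{eq:psi}, $\Lambda(k-u)\ge(1+\epsilon)(\ln(k/u)-1)$. For $u\le\kappa k$, the expected number of closed sets of this size is at most
\[
(ek/u)^u(eu/k)^{(1+\epsilon)u}\le(e^3\kappa^\epsilon)^u=e^{-u}.
\]
So $\E[Z]\le\sum_uue^{-u}\le1$.

(b) We prove two facts that will also serve for (c). Let
\[
\nu=\epsilon\kappa/32,\qquad f(x)=-\ln(1-x)+\epsilon x^2/4.
\]
Suppose that $x=t/k\in[\alpha,1-\kappa/2]$ and that $g$ is an integer with $0\le g\le\nu\alpha k$. Convexity gives $\varphi(x-g/k)\ge\varphi(x)-2\nu x^2/\kappa$. Also $1/k\le\gamma^3\le\gamma x\le\epsilon x^2/32$. Hence \eqref{eq:psi} yields
\begin{equation}\label{eq:drift}
\lambda_2t+\Psi(t-g)\ge x+\varphi(x)+\frac{\epsilon x^2}2-2\gamma x-\frac2k-\frac{4\nu x^2}\kappa\ge f(x).
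\end{equation}

The second fact is that every death process with $Y_0\le k$ satisfies
\begin{equation}\label{eq:nostall}
\Pr\big\{Y_j\ge(1-x)k\text{ and }L_j\ge f(x)\text{ for some }j\text{ and some }x\in[\alpha,1-\kappa/2]\big\}\le Ce^{-c\alpha^3k}.
\end{equation}
To see this, add independent dummy symbols so that $Y_0=k$. For each $\zeta=2^i\alpha<1$ with $i\ge0$, apply Proposition~\ref{prop:death} with $\tau=6\zeta/\kappa$ and $\eta=\epsilon\zeta^2/4$. If $\zeta\le x\le\min(2\zeta,1-\kappa/2)$, then $f(x)\le\tau$. So $L_j\ge f(x)$ and \eqref{eq:up} imply $Y_j\le(1+\eta)ke^{-f(x)}<(1-x)k$. The exceptional probability is at most $2e^{-c\zeta^3k}$. Since $\alpha^3k\ge1$, summing over $\zeta$ proves \eqref{eq:nostall}.

Along the peeling sequence from $I$, the number of uncovered symbols is a death process with clock $\Lambda(j)$. At $t=|\cl(I)|$ its value is $k-t$. So (b) follows from \eqref{eq:drift} with $g=0$ and from \eqref{eq:nostall}.

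(c) Fix a set $Q$ of $q=\lceil3\alpha^2k\rceil\le4\alpha^2k$ symbols, and put $\sigma=(\nu/(16\alpha))^2$. Let $A$ be the union of the components of $H$ that meet $Q$. Let $A'$ be the union of those among them that have size at least $\sigma$, and put $g=|A\setminus A'|$.

First, $A$ is large. Along the peeling sequence from $Q$ in $H$ alone, the number of uncovered symbols is a death process with initial value $k-q\ge k/2$ and clock $\lambda_2j$. Apply Proposition~\ref{prop:death} with $\tau=\alpha$ and $\eta=\alpha^2$. If $|A|=xk$ with $x<\alpha$, then \eqref{eq:up} gives
\[
(1-x)k\le(1+\alpha^2)(k-q)e^{-(1-2\gamma)x}.
\]
Taking logarithms, $q/k\le\alpha^2+2\gamma x+\varphi(x)<3\alpha^2$, which is false. So $|A|\ge\alpha k$, except with probability at most $2e^{-c\alpha^3k}$.

Second, $A'$ contains most of $A$ and has few components. Reveal the components of the symbols of $Q$ in turn, and let $W_i$ be the number of new symbols in the $i$th. Given the past, $W_i$ is dominated by the total progeny of a Poisson branching process of mean one. This progeny equals $j$ with probability $e^{-j}j^{j-1}/j!\le(2\pi)^{-1/2}j^{-3/2}$. The conditional mean of $\min(W_i,\sigma)$ is therefore at most
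\[
\frac1{\sqrt{2\pi}}\int_0^\infty\min(x,\sigma)\,x^{-3/2}\,dx\le2\sqrt\sigma.
\]
By the Chernoff bound, except with probability at most $\exp(-2q/(3\sqrt\sigma))\le e^{-c\alpha^3k}$,
\[
\sum_{i=1}^q\min(W_i,\sigma)\le4q\sqrt\sigma\le\nu\alpha k.
\]
In that case $g\le\nu\alpha k$, and $A'$ has at most $\nu\alpha k/\sigma\le C\alpha^3k$ components.

Third, $A'$ starts the decoder. After $A$ has been explored in $H$, take $A'$ as the removed set and peel with output symbols of all degrees, but resolve only symbols outside $A$. So far, only pairs that meet $A$ have been revealed. By the argument of Proposition~\ref{prop:two}, the number of uncovered symbols outside $A$ continues the death process that started from $k-q$. After $j$ further symbols have been resolved, its clock is
\[
\lambda_2|A|+\lambda_2j+\Psi(|A'|+j)=\lambda_2t+\Psi(t-g),\qquad t=|A|+j.
\]
When peeling ends, its value is $k-t$. On the events above we have $t\ge\alpha k$ and $g\le\nu\alpha k$. So \eqref{eq:drift} and \eqref{eq:nostall} force $t>(1-\kappa/2)k$, except with probability at most $Ce^{-c\alpha^3k}$. Then $|\cl(A')|\ge t-g\ge(1-\kappa)k$.
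\end{proof}

\begin{theorem}\label{thm:example}
For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. For $k\ge100$, $1\le n\le k$ and $m=\lceil(1+\epsilon)k\rceil$, the LT code with degree distribution \eqref{eq:omega} satisfies
\[
\E[\N]\ge\frac{k^{1/3}n^{2/3}}{40},\qquad
\E[\Nopt]\le C_\epsilon\,n,\qquad
\E[\Nmc]\le C_\epsilon\,(n+\ln k)\sqrt{\ln k}.
\]
\end{theorem}

\begin{proof}
The first bound is Proposition~\ref{prop:random}. For the other two we may assume $\gamma\le\epsilon/96$, since otherwise $k\le Cn$.

Consider the Poisson model with $\rho=1-\gamma$. The closure of one symbol contains its whole component in $H$. So Proposition~\ref{prop:ignite}(c) gives
\[
\Pr\{\Nopt-Z>C\alpha^3k\}\le Ce^{-c\alpha^3k}\qquad\text{for }32\gamma/\epsilon\le\alpha\le1/3.
\]
Integrate this tail, and use $\Nopt\le k$ and part (a). The result is $\E[\Nopt]\le C\gamma^3k+C+Cke^{-ck}\le Cn$. The Poisson number of output symbols exceeds $m$ with probability at most $e^{-\gamma^2m/2}\le e^{-k^{1/3}/2}$. Neither $\Nopt$ nor $Z$ increases when output symbols are added. With exactly $m$ output symbols we therefore have $\E[\Nopt]\le Cn$ and $\E[Z]\le C$.

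For the last bound, take
\[
\alpha=K_1\Big(\frac{n+\ln k}k\Big)^{1/3},\qquad\beta=K_2\,\alpha\sqrt{\ln k},
\]
where $K_1\ge32/\epsilon$ and $K_2\ge1$ are large constants depending on $\epsilon$. We may assume $\alpha\le1/3$, since otherwise $k\le C(n+\ln k)$. By Proposition~\ref{prop:ignite}(c) with $\rho=1$ and by \eqref{eq:depoisson}, the components described there exist with probability at least $1-1/k$.

Suppose that they exist, and consider a stall whose removed set $B$ has $|B|<(1-\kappa)k$. Since $B$ is closed, it does not contain all these components, and any component that it does not contain is disjoint from it. Hence the graph of reduced degree two has a component of size at least $c\alpha^{-2}$. Maximum component inactivation removes at least that many symbols before the next stall. So there is a deterministic integer $r\le C\beta\alpha^2k$ such that the closure of the first $r$ inactive symbols (or of all of them, if there are fewer) has size at least $\min(\beta,1-\kappa)k$.

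By Proposition~\ref{prop:ignite}(b) with $\beta$ in place of $\alpha$, and by \eqref{eq:depoisson}, the probability that some set $I$ of at most $r$ symbols has $\beta k\le|\cl(I)|<(1-\kappa)k$ is at most
\[
e\sqrt m\,(k+1)^r\,Ce^{-c\beta^3k}.
\]
We have $r\ln(k+1)\le C\beta^3k/K_2^2$ and $\beta^3k\ge K_2^3\ln k$, so this is at most $1/k$ for large $K_2$. Thus $\Nmc\le r+Z$ with probability at least $1-2/k$, and
\[
\E[\Nmc]\le r+\E[Z]+2\le C(n+\ln k)\sqrt{\ln k}.\qedhere
\]
\end{proof}

The case $n=1$ gives the lower bound in \eqref{eq:ratio}. For that code, random inactivation needs at least $k^{1/3}/40$ inactivations on average, while maximum component inactivation needs $O((\ln k)^{3/2})$. For general $n$, Corollary~\ref{cor:mean} and Theorem~\ref{thm:example} give
\[
\frac{c\,n}{\ln k}\le\E[\Nopt]\le Cn,\qquad
\frac{k^{1/3}n^{2/3}}{40}\le\E[\N]\le Ck^{1/3}(n\ln k)^{2/3}.
\]
So \eqref{eq:main} is tight up to a factor $O(\ln k)$ over the whole range $1\le n\le k$.

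\section{Conclusions and Discussion}\label{sec:concl}

The number of inactivations under the random rule limits what any other rule can achieve on an LT code. At a fixed relative overhead in $(0,1]$, the largest possible gain in the expected number of inactivations is $k^{1/3+o(1)}$, and maximum component inactivation attains this exponent on the codes \eqref{eq:omega}.

A factor $(\ln k)^{2/3}$ separates the two sides of \eqref{eq:ratio}. It enters through the union bound \eqref{eq:union}, and we do not know whether it can be removed. Theorem~\ref{thm:bound} also holds when the relative overhead tends to zero, but our construction does not show that it is sharp there. Raptor codes with a structured outer code are not covered. Finally, the constants have not been optimized, so the results describe orders of growth and give no useful numerical bounds at the block lengths of current standards.

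\begin{thebibliography}{99}
\bibitem{luby} M. Luby, ``LT codes,'' in \emph{Proc. 43rd IEEE Symp. Foundations of Computer Science}, 2002.
\bibitem{raptor} A. Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{patent} A. Shokrollahi, S. Lassen, and R. Karp, ``Systems and processes for decoding chain reaction codes through inactivation,'' U.S. Patent 6,856,263, 2005.
\bibitem{monograph} A. Shokrollahi and M. Luby, ``Raptor codes,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~6, no.~3--4, pp.~213--322, 2011.
\bibitem{llb15} F. L\'azaro, G. Liva, and G. Bauch, ``Inactivation decoding analysis for LT codes,'' in \emph{Proc. 53rd Allerton Conf. Communication, Control, and Computing}, 2015, arXiv:1510.08364.
\bibitem{karp} R. Karp, M. Luby, and A. Shokrollahi, ``Finite length analysis of LT codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.
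\bibitem{llb17} F. L\'azaro, G. Liva, and G. Bauch, ``Inactivation decoding of LT and Raptor codes: Analysis and code design,'' \emph{IEEE Trans. Commun.}, 2017, arXiv:1706.05814.
\bibitem{bats} S. Yang, T.-C. Ng, and R. W. Yeung, ``Finite-length analysis of BATS codes,'' arXiv:1312.4811.
\bibitem{paolini} E. Paolini, G. Liva, B. Matuz, and M. Chiani, ``Maximum likelihood erasure decoding of LDPC codes: Pivoting algorithms and code design,'' \emph{IEEE Trans. Commun.}, vol.~60, no.~11, 2012.
\bibitem{llb14} F. L\'azaro Blasco, G. Liva, and G. Bauch, ``LT code design for inactivation decoding,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2014, arXiv:1408.2660.
\bibitem{thesis} F. L\'azaro, ``Fountain codes under maximum likelihood decoding,'' Ph.D. dissertation, 2017, arXiv:1706.08739.
\bibitem{rfc} M. Luby, A. Shokrollahi, M. Watson, and T. Stockhammer, ``Raptor forward error correction scheme for object delivery,'' IETF RFC 5053, 2007.
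\bibitem{darling} R. W. R. Darling and J. R. Norris, ``Structure of large random hypergraphs,'' \emph{Ann. Appl. Probab.}, vol.~15, 2005.
\bibitem{maneva} E. Maneva and A. Shokrollahi, ``New model for rigorous analysis of LT-codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2006, arXiv:cs/0512029.
\bibitem{goldschmidt} C. Goldschmidt, ``Critical random hypergraphs: The emergence of a giant set of identifiable vertices,'' \emph{Ann. Probab.}, vol.~33, no.~4, pp.~1573--1600, 2005.
\bibitem{feige} U. Feige, M. Krivelevich, and D. Reichman, ``Contagious sets in random graphs,'' \emph{Ann. Appl. Probab.}, vol.~27, no.~5, pp.~2675--2697, 2017.
\bibitem{angel} O. Angel and B. Kolesnik, ``Large deviations for subcritical bootstrap percolation on the random graph,'' arXiv:1705.06815.
\bibitem{scalia} G.-P. Scalia-Tomba, ``Asymptotic final-size distribution for some chain-binomial processes,'' \emph{Adv. Appl. Probab.}, vol.~17, no.~3, pp.~477--495, 1985.
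\end{thebibliography}

\end{document}
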